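# Sharp Constraints on the Learning Coefficient and Its Multiplicity in Singular Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity of an analytic learning machine with $d$ parameters is governed by a rational number $\lambda$ and a multiplicity $m$. Watanabe proved that $\lambda\le d/2$ and $m\le d$ for a positive prior, and that $\lambda>d/2$ or $(\lambda,m)=(d/2,1)$ for Jeffreys' prior. We sharpen both statements. (1) For a smooth positive prior, $2\lambda+m-1\le d$, and equality occurs for every $d$ and $m$. Moreover, if $\lambda>(d-m)/2$, then $\lambda=(d-m)/2+1/D$ for an integer $D\ge2$. No condition is placed on the singularities. The proof uses the mixed Hodge structure on vanishing cohomology. (2) For Jeffreys' prior, we determine all possible pairs $(\lambda,m)$, and show that $\lambda=d/2$ exactly when the tangent cone of the model at the true distribution is full-dimensional.

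## 1 Introduction

When the Fisher information matrix degenerates, the penalty $(d/2)\log n$ of BIC has to be replaced by $\lambda\log n-(m-1)\log\log n$. The pair $(\lambda,m)$ is hard to compute, so constraints valid for all learning machines are useful. The basic ones are in Theorem 2 of Watanabe [13]; see also [14,15,16]. For a positive prior, that theorem bounds $\lambda$ and $m$ separately. Later work has computed or bounded $\lambda$ in particular models, such as reduced rank regression and three-layer networks [1,6].

In complex geometry, exponents and multiplicities are known to constrain each other. Saito [9] proved that the minimal exponent $\alpha$ of a holomorphic function of $d$ variables has multiplicity at most $d+1-2\alpha$ in the reduced b-function. Nicaise and Xu [8] proved that a pole of order $d$ of a motivic zeta function has the form $-1/D$. But $\lambda$ is a real invariant, and it can be much larger than the complex exponent [10]. For example, $\|w\|^4$ has $\lambda=d/4$ and $\alpha=1/2$ when $d\ge2$. Thus Saito's inequality does not give the corresponding inequality for $\lambda$. Splitting off the nondegenerate variables gives only $\lambda\le d/2-m/4$ for $m\ge2$.

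In this paper we prove the optimal bound $\lambda\le(d-m+1)/2$ for every nonnegative real analytic function, and show that the values of $\lambda$ within $1/2$ of this bound are discrete. We then classify the pairs that Jeffreys' prior can produce.

## 2 Stochastic Complexity

Consider a learning machine $p(x|w)$ with $w\in\mathbb R^d$, a true density $q(x)$ with entropy $S$, and a prior $\varphi(w)$ with compact support $W$. Put

$$L(x,w)=\log\frac{q(x)}{p(x|w)},\qquad H(w)=\int q(x)L(x,w)\,dx .$$

As in [13], $L$ is an analytic function of $w$ with values in $L^2(q)$, and $H$ vanishes at some point of the interior $W^i$ of $W$. We take the model to be defined on a connected neighborhood of $W$, where $H\ge0$ and $H\not\equiv0$.

Let $-\lambda$ be the largest pole of the zeta function

$$J(z)=\int H(w)^z\varphi(w)\,dw,$$

and let $m$ be its order. The average $F(n)$ of the stochastic complexity $-\log\int\prod_{i=1}^np(X_i|w)\varphi(w)dw$ satisfies [13,14]

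$$F(n)=Sn+\lambda\log n-(m-1)\log\log n+O(1). \tag{1}$$

**Definition.** (1) A *smooth positive prior* is a prior that is $C^\infty$ on $\mathbb R^d$ and positive on $W^i$.
(2) *Jeffreys' prior* is proportional to $\sqrt{\det I(w)}$ on $W$, where $I(w)$ is the Fisher information matrix.

Smoothness is the usual condition under which the b-function continues $J(z)$ to the whole plane. Other positive priors are treated in the remark after Theorem 3.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$.

## 3 General Learning Machines

In this section the prior is smooth and positive. The only properties of $H$ that we use are that it is analytic, nonnegative, not identically zero, and has a zero in $W^i$. We first locate the singularities that produce $(\lambda,m)$. We then replace them by an isolated complex singularity, to which Hodge theory applies.

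**Theorem 1** *(Hironaka [4]; see [3,15]) Let $f\not\equiv0$ be real analytic on a connected neighborhood $O$ of $W$. After shrinking $O$, there is a proper analytic map $g:U\to O$ from a $d$-dimensional manifold with the following properties. It is an isomorphism over $\{f\ne0\}$. Every point of $U$ is the center of a chart in which $f\circ g$ and $\det g'$ are monomials times nonvanishing analytic functions.*

Apply this to $f=H$. In each chart, in multi-index notation,

$$H(g(u))=a(u)u^{2k},\qquad \det g'(u)=b(u)u^h,\qquad a>0,\ b\ne0 .$$

The *ratios* at a point $u$ are the numbers $(h_j+1)/(2k_j)$ for those $j$ with $u_j=0$ and $k_j>0$. If the smallest ratio at the center is $l$ and it occurs $\mu$ times, then [15]

$$\int_{[0,\epsilon]^d}\exp(-nu^{2k})\,u^h\,du\asymp n^{-l}(\log n)^{\mu-1}. \tag{2}$$

**Lemma 1** *At every point of $g^{-1}(W^i)$, all ratios are at least $\lambda$, and at most $m$ of them equal $\lambda$. The set $E$ of points of $g^{-1}(W^i)$ where $m$ ratios equal $\lambda$ is a nonempty submanifold of codimension $m$.*

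(Proof) By Landau's theorem on Mellin transforms of positive measures, the integral $J(z)$ converges for real $z>-\lambda$. Take a chart centered at a point of $g^{-1}(W^i)$. Since $\varphi\circ g>0$ there,

$$J(z)\gtrsim\prod_j\int_0^\epsilon u_j^{2k_jz+h_j}du_j\qquad(-\lambda<z\le0).$$

This gives the first statement. It also follows that $E$ is locally an intersection of $m$ coordinate hyperplanes.

It remains to show that $E\neq\emptyset$. By a partition of unity, $J(z)$ is a finite sum of integrals

$$\int\prod_j|u_j|^{2k_jz+h_j}\,\chi(u,z)\,\varphi(g(u))\,du,$$

where $\chi$ is smooth and compactly supported in $u$, and entire in $z$. The distribution $|u_j|^{2k_jz+h_j}$ has at most a simple pole at $z=-\lambda$. It has a pole only if $k_j>0$ and $(h_j+1)/(2k_j)\le\lambda$, and its residue is then a multiple of a derivative of the delta function at $u_j=0$.

Hence a pole of order $m$ requires a point $u$ that has $m$ ratios at most $\lambda$, and at which the Taylor series of $\varphi\circ g$ is nonzero. Every point outside $W^i$ is a limit of points outside the support of $\varphi$, so the Taylor series of $\varphi$ vanishes there. Therefore $g(u)\in W^i$, and the first statement gives $u\in E$. (Q.E.D.)

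By eq.(2), the set $W_*=g(E)$ consists of the interior parameters whose small neighborhoods all satisfy $\int e^{-nH}dw\asymp n^{-\lambda}(\log n)^{m-1}$. Let $\kappa\ge0$ be its dimension, that is, the maximal rank of $g|_E$.

**Lemma 2** *There is a real analytic function $K$ near $0\in\mathbb R^{d-\kappa}$ with the following properties.*
*(a) $K(0)=0$, and $K>0$ elsewhere.*
*(b) The holomorphic extension of $K$ has an isolated critical point at $0$.*
*(c) For every small ball $B$ centered at $0$, $\int_Be^{-nK}dw\asymp n^{-\lambda}(\log n)^{m-1}$.*

(Proof) First we take a slice. Choose a nonempty open set $E'\subset E$ and a projection $\pi$ onto $\kappa$ of the coordinates of $w$, such that $\pi\circ g|_{E'}$ is a submersion. Shrinking $E'$, we may assume that its points have only the $m$ ratios equal to $\lambda$ and no others.

Cover $U$ by countably many charts. By Sard's theorem, the open set $\pi(g(E'))$ contains a point $\tau$ that is a regular value of $\pi\circ g$ on every coordinate subspace of every chart. Put $P=\pi^{-1}(\tau)\cong\mathbb R^{d-\kappa}$ and $U_1=g^{-1}(P)$. If $\kappa=0$, this means $P=\mathbb R^d$.

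At a point of $U_1$, the coordinates $u_j$ that vanish there, together with the components of $y=\pi\circ g-\tau$, are part of a coordinate system $(u',y)$. In these coordinates

$$g(u',y)=(g_1(u',y),\,\tau+y),\qquad \det g'=\pm\det(\partial g_1/\partial u').$$

Thus $g:U_1\to P$ resolves $H|_P$, and the ratios at each point are unchanged. Choose $u_0\in E'\cap U_1$, and take $g(u_0)$ as the origin of $P$. For a small ball $B\subset P$, Lemma 1 and eq.(2) give

$$\int_Be^{-nH}dw\lesssim n^{-\lambda}(\log n)^{m-1}. \tag{3}$$

Next we find a region that attains this order and on which $H$ dominates a power of $\|w\|$. Take a chart of $U_1$ centered at $u_0$ in which $E\cap U_1=\{u_1=\dots=u_m=0\}$. There

$$H\circ g\asymp\prod_{j\le m}u_j^{2k_j},\qquad dw\asymp\prod_{j\le m}|u_j|^{2\lambda k_j-1}du .$$

On $E'$ the maps $g$ and $\pi\circ g$ both have rank $\kappa$, so their differentials have the same kernel. Hence $g$ is constant on $E\cap U_1$ near $u_0$. It follows that $\|g(u)\|\lesssim\rho$, where $\rho=\max_{j\le m}|u_j|$.

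Let $R$ be the part of a small cube in this chart where $u_j\ge\rho^2$ for all $j\le m$. Put $\nu=2(k_1+\dots+k_m)$. On $g(R)$ we have

$$H(w)\gtrsim\rho^{2\nu}\gtrsim\|w\|^{2\nu}. \tag{4}$$

In the variables $t_j=-2k_j\log u_j$ $(j\le m)$, we have $H\asymp e^{-\sum t_j}$, and the volume element is comparable to $e^{-\lambda\sum t_j}dt\prod_{j>m}du_j$. The range of $t$ on $R$ contains all but a bounded part of an open cone in $\mathbb R_+^m$. The slab $\log n\le\sum t_j\le\log n+1$ meets this cone in a set of volume $\gtrsim(\log n)^{m-1}$. Hence, for every constant $C>0$,

$$\int_{g(R)}e^{-CnH}dw\gtrsim n^{-\lambda}(\log n)^{m-1}. \tag{5}$$

Finally, define on $P$

$$K(w)=\epsilon H(w)+\sum_iw_i^{2\nu}\qquad(\epsilon>0).$$

Property (a) is clear. We have $K\ge\epsilon H$, and $K\lesssim H$ on $g(R)$ by eq.(4). So eqs.(3) and (5) give (c).

For (b), fix a closed complex ball around $0$ on which $H$ is holomorphic. The gradient of $\sum w_i^{2\nu}$ has no zero on the boundary sphere. For small $\epsilon$ the same holds for $K$. The critical set of $K$ is then a compact analytic subset of the open ball, hence finite. (Q.E.D.)

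We now state the facts we need about isolated critical points. Let $K$ be holomorphic near $0\in\mathbb C^d$, $d\ge2$, with $K(0)=0$ and an isolated critical point at $0$. The Milnor fiber $Y_t$ is the intersection of $K^{-1}(t)$ with a small ball, for sufficiently small $t\ne0$. Transport along the positive real axis identifies the spaces $H^{d-1}(Y_t,\mathbb C)$, $t>0$, with one vector space $V$, which is defined over $\mathbb Q$.

The monodromy on $V$ is defined over $\mathbb Q$, and its eigenvalues are roots of unity. Let $V_\beta$ be its generalized eigenspace for $e^{-2\pi i\beta}$, so that $\overline{V_\beta}=V_{-\beta}$. Let $N$ be the logarithm of its unipotent part. Then $N$ is nilpotent, is defined over $\mathbb Q$, and preserves each $V_\beta$.

Put $c_\beta=d$ if $\beta\in\mathbb Z$, and $c_\beta=d-1$ otherwise. Choose a Jordan basis of $N$ in each $V_\beta$. Give the vectors of a Jordan chain $v,Nv,\dots,N^{j-1}v$ the weights

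$$c_\beta+j-1,\quad c_\beta+j-3,\quad\dots,\quad c_\beta-j+1 .$$

The weight filtration $M_\ell\subset V$ is the span of the basis vectors of weight at most $\ell$.

**Theorem 2** *(Malgrange [7], Varchenko [12]; see [2, Chapters 10 and 13] and [11])*
*(1) For every holomorphic $d$-form $\omega$, the class of $\omega/dK$ on $Y_t$ has a convergent expansion*

$$[\omega/dK]=\sum_{\beta>0}t^{\beta-1}\exp\Big(-\frac{\log t}{2\pi i}N\Big)A_\beta(\omega),\qquad A_\beta(\omega)\in V_\beta . \tag{6}$$

*(2) When this class is not identically zero, let $\beta(\omega)$ be the least $\beta$ with $A_\beta(\omega)\ne0$. Let $\mathcal F^a$ be the span of the vectors $A_{\beta(\omega)}(\omega)$ with $\beta(\omega)\le d-a$. Then $(M,\mathcal F)$ is a mixed Hodge structure. That is, for all integers $a$ and $\ell$, the subspaces of $M_\ell/M_{\ell-1}$ induced by $\mathcal F^a$ and by $\overline{\mathcal F^{\ell+1-a}}$ are complementary.*

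Varchenko defines $\mathcal F^a$ by the whole leading term of eq.(6) at a fixed $t$. The exponential factor preserves $M$ and acts as the identity on $M_\ell/M_{\ell-1}$, so the two formulations are equivalent.

The idea of treating a real level set as a vanishing cycle is Malgrange's [7]. The next lemma exploits the fact that this cycle is rational.

**Lemma 3** *Let $K$ be a real analytic function of $d\ge2$ variables with properties (a), (b) and (c). Let $e^{2\pi i\beta}$ be any Galois conjugate of $e^{2\pi i\lambda}$. Then there is a number $s\equiv\beta\pmod{\mathbb Z}$ such that*

$$\lambda\le s\le d-m+1-\lambda .$$

(Proof) *Step 1: the real cycle.* By (a) and (b), for small $t>0$ the set $B_t=\{w\in B:K(w)\le t\}$ is compact, with smooth boundary $Y_t\cap\mathbb R^d$. These oriented boundaries form a continuous family of integral cycles in $Y_t$. Integration over them is therefore a single linear functional $\gamma$ on $V$, defined over $\mathbb Q$. For $\omega=\psi\,dw_1\wedge\dots\wedge dw_d$,

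$$\gamma([\omega/dK])=\frac{d}{dt}\int_{B_t}\psi(w)\,dw .$$

By (c),

$$\Big|\int_{B_t}\psi\,dw\Big|\lesssim\int_Be^{-K/t}dw\lesssim t^\lambda|\log t|^{m-1}.$$

Apply $\gamma$ to eq.(6) and integrate the dominant term. The last bound shows that no exponent below $\lambda$ can survive:

$$\gamma(N^jA_\alpha(\omega))=0\qquad\text{for all }\omega,\ j\ge0,\ \alpha<\lambda . \tag{7}$$

For $\psi=1$, the Laplace transform of $\gamma([\omega/dK])$ over a small interval equals $\int_Be^{-nK}dw$ up to an exponentially small error. By (c), its dominant term must be a nonzero multiple of $t^{\lambda-1}(\log t)^{m-1}$. Hence $\gamma\circ N^{m-1}$ is nonzero on $V_\lambda$. This functional and the monodromy are defined over $\mathbb Q$, so by Galois conjugation it is also nonzero on $V_\beta$.

*Step 2: three subspaces.* Let $r\ge m-1$ be the largest integer for which $\delta=\gamma\circ N^r$ is nonzero on $V_\beta$. Let $s$ and $s'$ be the least numbers that are at least $\lambda$ and are congruent modulo $\mathbb Z$ to $\beta$ and $-\beta$, respectively. Put

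$$c=c_\beta,\qquad a=d+1-\lceil s\rceil,\qquad b=d+1-\lceil s'\rceil .$$

We claim that $\delta$ vanishes on each of

$$M_{c+r-1}\cap V_\beta,\qquad\mathcal F^a\cap V_\beta,\qquad\overline{\mathcal F^b}\cap V_\beta . \tag{8}$$

A Jordan basis vector of $V_\beta$ of weight at most $c+r-1$ either lies in $NV_\beta$ or begins a chain of length at most $r$. In the first case $\delta$ kills it because $r$ is maximal. In the second case $N^r$ kills it.

The space $\mathcal F^a\cap V_\beta$ is spanned by vectors $A_\alpha(\omega)$ with $\alpha\equiv\beta$ and $\alpha\le\lceil s\rceil-1<s$. By the choice of $s$, these have $\alpha<\lambda$. So $\delta$ kills them by eq.(7).

In the same way, $\delta$ vanishes on $\mathcal F^b\cap V_{-\beta}$. Since $\delta$ is real, it also vanishes on the complex conjugate of this space, which is the third space in (8).

*Step 3: the Hodge decomposition.* Suppose that $a+b\le c+r+1$. For every $\ell\ge c+r$ we then have $\mathcal F^b\supset\mathcal F^{\ell+1-a}$. By Theorem 2 (2),

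$$M_\ell\subset M_{\ell-1}+\mathcal F^a+\overline{\mathcal F^b}\qquad(\ell\ge c+r).$$

Therefore $V=M_{c+r-1}+\mathcal F^a+\overline{\mathcal F^b}$. Each summand is the direct sum of its intersections with the generalized eigenspaces. So the spaces (8) span $V_\beta$, and $\delta$ vanishes on $V_\beta$. This is a contradiction.

Thus $a+b\ge c+r+2$, that is,

$$\lceil s\rceil+\lceil s'\rceil+c\le2d-r .$$

If $\beta\in\mathbb Z$, then $\lceil s\rceil+\lceil s'\rceil=s+s'$ and $c=d$. Otherwise $\lceil s\rceil+\lceil s'\rceil=s+s'+1$ and $c=d-1$. In both cases

$$s+s'\le d-r\le d-m+1 .$$

Since $s'\ge\lambda$, the lemma follows. (Q.E.D.)

We can now prove the main theorem.

**Theorem 3** *Assume that the prior is smooth and positive, and let $\kappa=\dim W_*$.*
*(1) The pair $(\lambda,m)$ satisfies*

$$2\lambda+m-1\le d-\kappa\le d . \tag{9}$$

*(2) If $\lambda>(d-\kappa-m)/2$, then*

$$\lambda=\frac{d-\kappa-m}{2}+\frac1D$$

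*for an integer $D\ge2$. In particular, if $\lambda>(d-m)/2$, then $\kappa=0$ and $\lambda=(d-m)/2+1/D$.*

(Proof) Put $d'=d-\kappa$. Since $\kappa\le\dim E=d-m$, we have $d'\ge m\geq1$. Take $K$ from Lemma 2. If $d'=1$, then $K\asymp w^{2j}$ for an integer $j\ge1$. So $(\lambda,m)=(1/(2j),1)$, and both statements hold. Let $d'\ge2$, and use Lemma 3 in dimension $d'$.

(1) The choice $\beta=\lambda$ gives $\lambda\le d'-m+1-\lambda$.

(2) Put $\eta=\lambda-(d'-m)/2$. By (1), $0<\eta\le1/2$. Write $\eta=j/D$ in lowest terms, so that $D\ge2$. The number $e^{2\pi i\lambda}=(-1)^{d'-m}e^{2\pi ij/D}$ has the Galois conjugate $(-1)^{d'-m}e^{2\pi i/D}$. We may therefore take $\beta=(d'-m)/2+1/D$. Lemma 3 says that $1/D$ is congruent modulo $\mathbb Z$ to a point of $[\eta,1-\eta]$. Hence $1/D\ge\eta$, and $j=1$.

Finally, $2\lambda>d-m$ and eq.(9) force $\kappa=0$. (Q.E.D.)

**Remark.** Applying Theorem 3 to a bump function shows that the local pair at every interior zero of $H$ satisfies $2\lambda+m-1\le d$. So this inequality also holds for a prior such as the uniform one, whenever the pair $(\lambda,m)$ is attained at an interior point. It can fail at a boundary cusp. For $H=w_1^2$ and the uniform measure on $\{w\in[0,1]^d:w_2\cdots w_d\le w_1^2\}$, the pair is $(3/2,\,d-1)$.

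## 4 Jeffreys' Prior

In this section $W$ is the closure of its interior and is defined by finitely many analytic inequalities $\pi_i\ge0$, with $\pi_i\not\equiv0$. To make the Fisher metric analytic, we assume that

$$\Phi(w)=2\big(\sqrt{p(\cdot|w)}-\sqrt q\big)$$

is analytic with values in $L^2(dx)$. Then $I(w)$ is the Gram matrix of the derivatives of $\Phi$. We also assume $\det I\not\equiv0$, so that Jeffreys' prior exists.

**Definition.** The *tangent cone* of the model at $q$ is the set of limits in $L^2(dx)$ of sequences $t_i\Phi(w_i)$ with $t_i\ge0$, $w_i\in W$ and $H(w_i)\to0$. It is *full-dimensional* if its $d$-dimensional Hausdorff measure is positive.

**Theorem 4** *Under Jeffreys' prior the following hold.*
*(1) If the tangent cone is full-dimensional, then $(\lambda,m)=(d/2,1)$.*
*(2) Otherwise $\lambda>d/2$ and $1\le m\le d-1$.*
*(3) Every pair with rational $\lambda>d/2$ and $1\le m\le d-1$ occurs for some model.*

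The alternative between $\lambda>d/2$ and $(d/2,1)$ is due to Watanabe [13,15]. The criterion is the analogue, for statistical models, of the description by Kurdyka and Raby [5] of the density of a subanalytic set.

(Proof) Apply Theorem 1 to $H\,\|L\|^2\|\Phi\|^2\det I\prod_i\pi_i$. Each factor becomes a monomial times a unit. Each $\pi_i\circ g$ has constant sign on every open orthant of a chart. So, after changing signs of coordinates, $W$ is the union of the images of finitely many cubes $[0,\epsilon]^d$.

If an analytic function with values in a Hilbert space has norm $\asymp|u^k|$, then its Taylor series is divisible by $u^k$, and the quotient does not vanish. Writing $\Phi$ and $L$ for their compositions with $g$, we obtain on each cube

$$\Phi=u^ka(u),\qquad L=u^lc(u),\qquad\partial_1\Phi\wedge\dots\wedge\partial_d\Phi=u^hB(u),$$

where $a$, $c$ and $B$ are analytic and nowhere zero. Jeffreys' prior pulls back to a constant times $u^h\|B(u)\|du$.

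We first check that $H\asymp\|\Phi\|^2$. The bound $H\ge\|\Phi\|^2/4$ is the standard comparison of the Kullback and Hellinger distances. The inequality $y+e^{-y}-1\lesssim y^2+(e^{-y/2}-1)^2$ gives $H\lesssim\|L\|^2+\|\Phi\|^2$. If $u$ tends to a point $v$ with $v^l=0$, Fatou's lemma gives $\liminf\|\Phi(u)\|/|u^l|\ge\|c(v)\|>0$. Where $u^l\neq0$, we have $\Phi\ne0$. Compactness now gives $\|L\|\lesssim\|\Phi\|$.

Consequently $\lambda$ is the least ratio $(h_j+1)/(2k_j)$ over all cubes, and $m$ is the greatest number of times it occurs in one cube.

(1) Let $A_j$ be $\partial_1a\wedge\dots\wedge\partial_da$ with the $j$-th factor replaced by $a$. Write $\mathbf 1=(1,\dots,1)$. Since $u_j\partial_j\Phi=u^k(k_ja+u_j\partial_ja)$ and $a\wedge a=0$,

$$u^{h+\mathbf 1-dk}B=u^{\mathbf 1}\,\partial_1a\wedge\dots\wedge\partial_da+\sum_jk_jA_j\prod_{i\ne j}u_i . \tag{10}$$

The right side is analytic, so $h_j+1\ge dk_j$ for all $j$. It vanishes whenever two coordinates vanish, so equality holds for at most one $j$. Setting $u_j=0$ shows that equality holds if and only if $k_j>0$ and $A_j\not\equiv0$ on the face $u_j=0$.

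Since the cubes are compact and $a\ne0$, the tangent cone is the union of the images of the maps

$$(t,u)\mapsto t\,a(u),\qquad t\ge0,\quad u_j=0,$$

over all cubes and all $j$ with $k_j>0$. The Jacobian of such a map is $t^{d-1}\|A_j\|$. Its image therefore has positive $d$-dimensional measure exactly when $A_j\not\equiv0$ on the face. This proves (1), and also the inequality $\lambda>d/2$ in (2).

(2) If $d=1$, then $A_1=a\ne0$, and this case does not arise. Let $d\ge2$, and suppose that $m=d$. Then $h+\mathbf 1=2\lambda k$ in some cube.

Choose bounded linear functionals $\theta_1,\dots,\theta_d$ with $(\theta_1\wedge\dots\wedge\theta_d)(B(0))\ne0$. By perturbing $\theta_1$ and changing its sign, we may assume that $\theta_1(a(0))>0$. The functions $f_i=\theta_i(\Phi)$ have Jacobian $u^h$ times a unit near $0$. This remains true after $u_1$ is replaced by $u_1\theta_1(a(u))^{1/k_1}$, and then $f_1=u^k$.

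Expand $f_i=\sum_\alpha c_{i\alpha}u^\alpha$. We obtain

$$u^{\mathbf 1}\det(\partial_jf_i)=\sum_{\alpha_2,\dots,\alpha_d}\det(k,\alpha_2,\dots,\alpha_d)\,c_{2\alpha_2}\cdots c_{d\alpha_d}\,u^{k+\alpha_2+\dots+\alpha_d}.$$

The coefficient of $u^{h+\mathbf 1}$ on the left is nonzero. Every term on the right with this exponent has $\alpha_2+\dots+\alpha_d=(2\lambda-1)k$, so its determinant is zero. This is a contradiction.

(3) Write $2\lambda-d=a/b$ with positive integers $a,b$, and put $Q=w_1\cdots w_m$. Take $W=[-1,1]^d$ and the normal model on $\mathbb R^d$ with identity covariance and mean

$$\mu(w)=Q^b\,(1,\ w_1^a,\dots,w_{m-1}^a,\ w_m^aw_{m+1},\ w_{m+2},\dots,w_d).$$

Let the true mean be $0$. Then $H=\|\mu\|^2/2\asymp Q^{2b}$. The exponent matrix of the monomial map $\mu$ has determinant $\pm ba^{m-1}$. Hence

$$\sqrt{\det I}=|\det\mu'|=ba^{m-1}\Big|\prod_i\frac{\mu_i}{w_i}\Big|=ba^{m-1}|Q|^{bd+a-1}.$$

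There are exactly $m$ ratios at the origin, each equal to $(bd+a)/(2b)=\lambda$. (Q.E.D.)

## 5 Layered Machines

We now consider regression with standard normal noise, a bounded input with density $r(x)$, and true regression function $0$. For a machine $f(x,w)$ that is analytic in $(x,w)$, we have $H(w)=\frac12\int\|f(x,w)\|^2r(x)dx$, and the analyticity assumptions of Sections 2 and 4 hold. Let $W$ be a cube centered at the origin.

**Theorem 5** *For all $m\ge1$, $\kappa\ge0$ and $d\ge m+\kappa$, some machine satisfies $2\lambda+m-1=d-\kappa$. More generally, every even $D$ occurs in Theorem 3 (2).*

(Proof) Take

$$f(x,w)=(a_1\cdots a_m)^{D/2}x_0+\sum_{j=1}^{d-\kappa-m}b_jx_j,$$

with $\kappa$ further parameters on which $f$ does not depend. For $D=2$ this is a linear chain of $m$ layers with direct connections from the other inputs. We have $H\asymp(a_1\cdots a_m)^D+\|b\|^2$. The Laplace integral of the right side factorizes, and eq.(2) gives $\lambda=1/D+(d-\kappa-m)/2$ with multiplicity $m$. This pair is attained exactly on $\{a=0,\ b=0\}$, which has dimension $\kappa$. (Q.E.D.)

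Theorem 5 of [13] states that Jeffreys' prior gives the pair $(d/2,1)$ for the three-layer perceptron. For the true function $0$, our criterion extends this to any depth.

**Theorem 6** *Let $f(x,w)=\sum_ka_k\psi_k(x,b)$ with $w=(a,b)$, where the $\psi_k$ are arbitrary analytic functions. If $\det I\not\equiv0$, then Jeffreys' prior gives $(\lambda,m)=(d/2,1)$.*

(Proof) As $t\to+0$, $\Phi(ta,b)/t$ converges to $\sqrt{q(x,y)}\;y\cdot f(x,w)$. The derivatives of this limit with respect to $w$ have Gram matrix $I(w)$. So the tangent cone contains a $d$-dimensional submanifold, and Theorem 4 (1) applies. (Q.E.D.)

## 6 Discussion

For a smooth positive prior, eqs.(1) and (9) give

$$F(n)-Sn\le\frac d2\log n-(m-1)\Big(\frac12\log n+\log\log n\Big)+O(1).$$

Each unit of multiplicity beyond the first therefore forces a saving of $\frac12\log n$ relative to BIC. By Theorem 5, no larger saving holds in general.

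For an isolated complex singularity, the analogous inequality follows from the symmetry of the spectrum, which controls the smallest exponent over all cycles. The real cycle need not detect that exponent. Lemma 3 avoids this difficulty by applying eq.(7) both to the Hodge filtration and to its complex conjugate.

We have not decided whether an odd $D$ can occur in Theorem 3 (2). We also leave open whether eq.(9) holds at boundary points of a box or a simplex.

## 7 Conclusion

Both parts of Watanabe's general theorem have been sharpened.
(1) For a smooth positive prior, the bounds $\lambda\le d/2$ and $m\le d$ are replaced by the optimal inequality $2\lambda+m-1\le d$. Values of $\lambda$ above $(d-m)/2$ have the form $(d-m)/2+1/D$.
(2) For Jeffreys' prior, the possible pairs are exactly $(d/2,1)$ and those with rational $\lambda>d/2$ and $1\le m\le d-1$. The tangent cone decides which case occurs.
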